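# Damped Contextual Gradients Attain the Exact Approximation Threshold of Decision-Dependent Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a decision changes the distribution of the random parameters, the gradient of the expected loss has two parts. Contextual gradient descent discards the part caused by the response of the distribution, while ordinary gradient descent keeps all of it. We show that one should keep a specific fraction. The resulting damped contextual gradient is a global approximate subgradient of the nonconvex objective. Its error $\Delta^*$ is an explicit function of the convexity of the loss and the sensitivity and curvature of the response. Given sufficiently accurate sample weights, a descent method attains optimality gap $\Delta^*+\delta$ in dimension $d$ from $O(d/\delta^2)$ weight evaluations, without differentiating the weights. Conversely, attaining $\Delta^*-\delta$ is NP-hard, even when the distribution is known or is represented by an accurate random forest. This determines the best gap that polynomial-time methods can guarantee for strongly convex, convex and weakly convex losses. For smoothly responding random parameters of fixed dimension, such as a scalar demand, we determine a second, smaller threshold, which can vanish even when the objective is nonconvex.

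**Key words:** contextual optimization, decision dependency, performative prediction, hardness of approximation

## 1 Introduction

A manager who sets prices, locates stores or allocates a budget changes the uncertainty that she faces. After observing covariates $z$, she must solve

$$\min_{x\in\mathcal X}\ g(x)=\mathbb E_{y\sim f(\cdot\mid x,z)}[l(x,y)],\tag{1}$$

where $x\in\mathbb R^d$ is the decision, $y$ is the random parameter and $l$ is the loss. This is contextual stochastic optimization (CSO) with decision dependency. The objective can be nonconvex even when $l$ is strongly convex in $x$.

The weighted sample average approximation (wSAA) of Bertsimas and Kallus (2020) estimates (1) by reweighting historical observations. Its weights depend on $x$, often discontinuously, which makes the estimate difficult to minimize. W. Liu, X. Liu, M. Liu, Zhang and Qin (henceforth Liu et al.) proposed contextual gradient descent (CGD), which holds the weights fixed while differentiating.

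Suppose the loss is $\gamma$-strongly convex in $x$ and $L_2$-Lipschitz in $y$, and the distribution is $\varepsilon$-sensitive. Write $M=\varepsilon L_2$. Liu et al. bound the limiting gap of CGD by $2M^2/\gamma$ and conclude that strong convexity compensates for decision dependency.

That bound describes one algorithm. We ask how much decision dependency strong convexity can compensate for when *any* efficient algorithm is allowed, and which algorithm does best.

The answer involves two further constants, both finite under the assumptions of Liu et al. The constant $\kappa$ measures how fast the distribution shifts the expected loss gradient, and $H$ bounds the negative curvature of the response. For $\gamma>0$ and a sufficiently large bound on the feasible region, the best achievable gap is

$$\Delta^*=\frac{M^2}{2\gamma}\left(1-\frac{\big((\gamma-\kappa)^+\big)^2}{\gamma H+\kappa^2}\right)^{+}.\tag{2}$$

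It is attained by restoring the fraction

$$\alpha^*=\min\left\{1,\ \frac{(\gamma-\kappa)^+}{\kappa+H}\right\}\tag{3}$$

of the term that CGD omits.

### 1.1 Contributions

**First, we give a search direction with a global guarantee.** The damped contextual gradient is a $\Delta^*$-subgradient of $g$ at every feasible point (Theorem 1). It yields an algorithm for arbitrary weights, including those of nearest neighbors and forests, that needs no contraction condition (Theorem 2). When $0<\alpha^*<1$, every other fraction has strictly worse rest points. In particular, the exact gradient can stop at a local minimum whose gap is arbitrarily close to $4\Delta^*$ (Proposition 1).

**Second, we prove that the guarantee is optimal, including its constant.** For all $\gamma\in\mathbb R$, $\kappa\ge0$ and $M,H>0$, improving on $\Delta^*$ by any fixed amount is NP-hard (Theorem 4). The result holds for wSAA with a random forest whose trees each read a bounded number of coordinates.

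**Third, we identify the role of the dimension of $y$.** For a fixed bounded support and a smooth response, the effect of $\kappa$ can be removed at a cost independent of $d$. The gap becomes $\frac{M^2}{2}(1/\gamma-1/H)^+$, and this is again optimal (Theorems 3 and 5).

### 1.2 Examples of the Threshold

Table 1 evaluates the formulas at $M=\gamma=1$. In the first row the objective is convex. In the second, damping reduces the worst-case gap of CGD elevenfold. In the last two, the exact gradient is worse than CGD in the worst case, yet a fraction of the omitted term still helps.

**Table 1** Worst-case gaps at rest points.

| $\kappa$ | $H$ | $\alpha^*$ | CGD | Exact gradient | Damped ($\Delta^*$) |
|---|---|---|---|---|---|
| 0.25 | 0.5 | 1 | 0.5 | 0 | 0 |
| 0 | 1.1 | 0.91 | 0.5 | at least 0.18 | 0.045 |
| 0.25 | 1 | 0.60 | 0.5 | at least 0.94 | 0.235 |
| 0.5 | 4 | 0.11 | 0.5 | at least 1.88 | 0.471 |

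### Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 defines the damped gradient and the algorithm. Sections 5 and 6 give the upper and lower bounds, and Section 7 concludes. The E-Companion contains the proofs.

### Notation

Norms are Euclidean, $B_R$ is the closed ball of radius $R$ about the origin, and $\Pi_{\mathcal X}$ is projection onto $\mathcal X$. We write $a^+=\max\{a,0\}$ and $a^-=(-a)^+$. The symbols $\nabla_1$ and $\nabla_2$ denote gradients in the first and second arguments. For any real $\gamma$, a function is *$\gamma$-convex* if subtracting $\frac\gamma2\|\cdot\|^2$ leaves it convex. A minimizer of (1) is denoted by $x^*$, and $g^*=g(x^*)$.

## 2 Literature Review

Our starting point is the CGD method of Liu et al. Other approaches to nonparametric decision-dependent CSO enumerate decisions (Bertsimas and Kallus 2020) or solve mixed-integer programs (Sun and Yu 2026). Mišić (2020) showed that optimizing a tree ensemble exactly is NP-hard. Our lower bound concerns forests that approximate a smooth model with prescribed constants, and it locates the error at which hardness begins.

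Problem (1) is also the central problem of performative prediction. Perdomo et al. (2020) introduced the decoupled objective used below and bounded the distance from stable points, the rest points of CGD, to optimal points. Their argument gives the gap $M^2/(2\gamma)$, which is the undamped case of Theorem 1. Mendler-Dünner et al. (2020) analyzed stochastic methods for finding stable points. More recently, Anagnostides et al. (2026) proved that finding one is PPAD-hard beyond the contraction regime, and Farina and Perdomo (2026a, b) showed that stable mixtures can be found efficiently. We study the optimality gap instead.

For optimality, the closest result is due to Miller et al. (2021). In our notation, they proved that $g$ is convex when $H=0$ and $\gamma\ge2\kappa$. The case $\alpha=1$ of Theorem 1 is their argument with a curvature term added. Izzo et al. (2021) estimate the full gradient, and zeroth-order methods reach stationary points of nonconvex instances (C. Liu et al. 2026). Jagadeesan et al. (2022) obtain global guarantees at a cost exponential in a zooming dimension. Hardt et al. (2016) proved NP-hardness for strategic classification. To our knowledge, no earlier work gives matching algorithmic and hardness bounds on the gap throughout the nonconvex regime.

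Several of our tools come from elsewhere. Following a deliberately altered objective is the idea of non-oblivious search in submodular maximization (Filmus and Ward 2014, Zhang et al. 2022). Sviridenko et al. (2017) combine it with guessing a feature of the optimum. Our finite-difference estimator is that of Flaxman et al. (2005) and Shamir (2017). The reduction uses a multi-prover agreement test in the style of Feige (1998), and its intermediate problem is related to norm maximization over polytopes (Brieden 2002). The new elements are the damping inequality and the instances that match it.

## 3 Preliminary

### 3.1 Problem Setting and Assumptions

Fix the covariate $z$. To separate the two roles of the decision, let

$$J(x,x')=\mathbb E_{y\sim f(\cdot\mid x',z)}[l(x,y)],\qquad v(x)=\nabla_1J(x,x),\qquad b(x)=\nabla_2J(x,x).$$

Then $g(x)=J(x,x)$ and $\nabla g=v+b$. CGD estimates $v$ and omits $b$. The conditional law need not have a density. Throughout, $\gamma\in\mathbb R$, $\kappa\ge0$ and $M,H,R>0$.

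ASSUMPTION 1 **(Feasible Region).** *The set $\mathcal X\subseteq B_R$ is compact and convex. The function $J$ is continuously differentiable on $\mathcal X^+\times\mathcal X^+$, where $\mathcal X^+$ is an open convex set containing all points within distance $h_0>0$ of $\mathcal X$.*

ASSUMPTION 2 **(Convexity and Sensitivity).** *For all $x,x',x''\in\mathcal X^+$:*

*(a) $J(\cdot,x')$ is $\gamma$-convex and $\|\nabla_1J(x,x')\|\le L_1$;*

*(b) $\|\nabla_2J(x,x')\|\le M$;*

*(c) $\|\nabla_1J(x,x')-\nabla_1J(x,x'')\|\le\kappa\|x'-x''\|$.*

Liu et al. assume that the law is $\varepsilon$-Lipschitz in the Wasserstein-1 distance, and that $l$ and $\nabla_xl$ are Lipschitz in $y$ with constants $L_2$ and $L_2^c$. By Kantorovich–Rubinstein duality, this gives (b) and (c) with $M=\varepsilon L_2$ and $\kappa=\varepsilon L_2^c$. The constant $L_1$ affects only the running time.

ASSUMPTION 3 **(Response Curvature).** *For every $x\in\mathcal X^+$, the function $J(x,\cdot)$ is $(-H)$-convex.*

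Liu et al. also assume that the density, supported on a bounded set $\Omega$, has an $L_g$-Lipschitz gradient in the decision. This gives Assumption 3 with $H=L_g\sup_x\int_\Omega|l(x,y)|\,dy$. The limit $H=0$ is the mixture dominance condition of Miller et al. (2021).

### 3.2 Weighted Sample Average Approximation

Given data $\{(x^i,z^i,y^i)\}_{i=1}^N$ and measurable weights $w^i$, set

$$\hat J(x,x')=\sum_{i=1}^Nw^i(x',z)\,l(x,y^i),\qquad \hat G_N(x)=\sum_{i=1}^Nw^i(x,z)\,\nabla_xl(x,y^i).$$

The wSAA objective is $\hat g(x)=\hat J(x,x)$, and $\hat G_N$ is the contextual gradient. For a random forest, each tree spreads unit mass uniformly over the observations in the leaf containing $(x,z)$, and $w^i$ is the average over the trees.

ASSUMPTION 4 **(Weight Accuracy).** *For all $x\in\mathcal X$ and $\|x'-x\|\le h_0$,*

$$|\hat J(x,x')-J(x,x')|\le\zeta,\qquad \|\hat G_N(x)-v(x)\|\le\zeta/R.$$

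The weights need not be continuous. We take their accuracy as given and study the cost of optimization. Without further structure, learning accurate weights can itself require a sample size exponential in $d$. A known model corresponds to $\hat J=J$, $\hat G_N=v$ and $\zeta=0$.

## 4 The Damped Contextual Gradient and Its Use in Gradient Descent

### 4.1 Damped Contextual Gradient

For $\alpha\in[0,1]$ and $\rho\ge0$, define

$$M_\alpha=(1-\alpha)M,\qquad \gamma_\alpha=\gamma-2\alpha\kappa-\alpha^2H,\qquad Q(\alpha,\rho)=M_\alpha\rho-\tfrac12\gamma_\alpha\rho^2 .$$

DEFINITION 1 (DAMPED GRADIENT AND THRESHOLD). The *damped contextual gradient* is

$$F_\alpha(x)=v(x)+\alpha\,b(x)+\lambda_\alpha x,\qquad \lambda_\alpha=(M_\alpha/R-\gamma_\alpha)^+ .$$

Its error and the *threshold* are

$$\Delta(\alpha)=\max_{0\le\rho\le R}Q(\alpha,\rho),\qquad \Delta^*=\min_{0\le\alpha\le1}\Delta(\alpha).$$

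The term $\lambda_\alpha x$ anchors the decision when the available convexity is small relative to $M_\alpha/R$.

THEOREM 1 **(Global Approximate Subgradient).** *Under Assumptions 1–3, for all $\alpha\in[0,1]$ and $x,u\in\mathcal X$,*

$$g(u)\ge g(x)+\langle v(x)+\alpha b(x),u-x\rangle-Q(\alpha,\|u-x\|),\tag{4}$$

*and consequently*

$$g(u)\ge g(x)+\langle F_\alpha(x),u-x\rangle-\Delta(\alpha).\tag{5}$$

Inequality (4) states the rate at which convexity can be exchanged for decision dependency. Restoring a fraction $\alpha$ of the omitted term removes that fraction of the sensitivity $M$ and consumes $2\alpha\kappa+\alpha^2H$ units of convexity. The proof linearizes the response along the first fraction $\alpha$ of the segment from $x$ to $u$, and uses sensitivity alone on the remainder.

The next lemma evaluates the best exchange. Let

$$\Phi(\rho)=\int_0^\rho\min\{M,\kappa\rho+Ht\}\,dt.$$

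LEMMA 1 **(Value of the Threshold).**

*(a) $\Delta^*=\max_{0\le\rho\le R}\{\Phi(\rho)-\gamma\rho^2/2\}$.*

*(b) $\Delta^*=0$ if and only if $\gamma\ge2\kappa+H$.*

*(c) If $\gamma>0$ and $R\ge2M/\gamma$, then $\Delta^*$ is given by (2). It is attained at the fraction (3), and $\lambda_{\alpha^*}=0$.*

Call an interior point of $\mathcal X$ an *$\alpha$-rest point* if $v+\alpha b$ vanishes there. Let $W(\alpha)$ be the supremum of $g(x)-g^*$ over all instances satisfying Assumptions 1–3 with the given $\gamma,M,\kappa,H,R$, and over all their $\alpha$-rest points.

PROPOSITION 1 **(Uniqueness of the Best Fraction).** *Suppose $\kappa<\gamma<2\kappa+H$ and $R\ge4M/\gamma$. Then*

$$W(\alpha^*)=\Delta^*<W(\alpha)\quad\text{for every }\alpha\in[0,1]\setminus\{\alpha^*\}.$$

*Moreover, $W(0)=M^2/(2\gamma)$ and $W(1)\ge4\Delta^*$. The lower bounds already hold for locally attracting rest points in one dimension.*

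### 4.2 Damped Contextual Gradient Descent Algorithm

We estimate $b$ by evaluating the weights at two nearby decisions while holding the loss fixed.

**Algorithm 1** Damped Contextual Gradient Descent

**Input:** $x^0\in\mathcal X$, covariate $z$, data and weights, fraction $\alpha$, probe radius $h\in(0,h_0]$, step size $\eta$, iteration count $k$.

1. For $r=0,\dots,k-1$:
   - Draw $S^r$ uniformly from the unit sphere.
   - Compute
   $$\hat b^r=\frac d{2h}\sum_{i=1}^N\big[w^i(x^r+hS^r,z)-w^i(x^r-hS^r,z)\big]\,l(x^r,y^i)\,S^r.\tag{6}$$
   - Set $\hat F^r=\hat G_N(x^r)+\alpha\hat b^r+\lambda_\alpha x^r$ and $x^{r+1}=\Pi_{\mathcal X}(x^r-\eta\hat F^r)$.
2. Return the iterate $\hat x\in\{x^0,\dots,x^{k-1}\}$ with the smallest value of $\hat g$.

Each iteration evaluates the weight vector three times. No new observations are collected.

## 5 Convergence Analysis

### 5.1 Convergence in the General Case

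THEOREM 2 **(Global Error Bound).** *Suppose Assumptions 1–4 hold. Let*

$$V=L_1+\zeta/R+\lambda_\alpha R+\alpha\big(M\sqrt{2d}+d\zeta/h\big),\qquad \eta=\frac{2R}{V\sqrt k}.$$

*Then Algorithm 1 satisfies*

$$\mathbb E\,g(\hat x)-g^*\le\Delta(\alpha)+\frac{2RV}{\sqrt k}+2(M+\kappa R)h+4\zeta+\frac{2\alpha R\zeta\sqrt d}{h}.\tag{7}$$

After $\Delta(\alpha)$, the terms in (7) account for finite iteration, finite differencing and error in the weights. Fix the model constants, choose $\alpha$ to minimize $\Delta(\alpha)$, and take $h$ of order $\delta$. If $\zeta$ is at most a sufficiently small multiple of $\delta^2/\sqrt d$, then $k=O(d/\delta^2)$ iterations give gap $\Delta^*+\delta$.

REMARK 1. Replacing $(\alpha,\lambda_\alpha)$ by $(\alpha',\lambda')$ increases the error in (5) by at most $2R(M|\alpha-\alpha'|+R|\lambda_\alpha-\lambda'|)$. If only bounds on the constants are known, one can therefore search a two-dimensional grid and select the output using $\hat g$.

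### 5.2 Convergence with Low-Dimensional Random Parameters

The constant $\kappa$ enters (4) because $b(x)$ measures the response using the current loss profile $l(x,\cdot)$. Comparison with the optimum calls for the profile $l(x^*,\cdot)$. When $y$ has fixed dimension, this profile can be guessed, however large $d$ is.

ASSUMPTION 5 **(Smooth Response of Lipschitz Statistics).** *The support $\Omega\subset\mathbb R^q$ is bounded and each $l(x,\cdot)$ is $L_2$-Lipschitz. For every $L_2$-Lipschitz function $\varphi$ on $\Omega$, the mean $\mu_\varphi(x)=\mathbb E_{y\sim f(\cdot\mid x,z)}\varphi(y)$ satisfies:*

*(a) $\mu_\varphi$ is continuously differentiable, $M$-Lipschitz and $(-H)$-convex on $\mathcal X^+$;*

*(b) $|\sum_iw^i(x,z)\varphi(y^i)-\mu_\varphi(x)|\le\zeta$ whenever $x$ is within distance $h_0$ of $\mathcal X$.*

The assumptions of Liu et al. imply (a) with $M=\varepsilon L_2$ and $H=L_2L_g\operatorname{vol}(\Omega)\operatorname{diam}(\Omega)$. Part (b) asks for Wasserstein-1 accuracy $\zeta/L_2$.

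Let $\Delta^\circ$ denote the threshold $\Delta^*$ evaluated at $\kappa=0$. Under the conditions of Lemma 1(c),

$$\Delta^\circ=\frac{M^2}{2}\Big(\frac1\gamma-\frac1H\Big)^+.$$

THEOREM 3 **(Removing the Effect of $\kappa$).** *Suppose Assumptions 1, 2(a), 4 and 5 hold, and let $\omega>0$. There is an explicit finite family $\mathcal N$ of functions, depending only on $\Omega$, $L_2$ and $\omega$, with the following property.*

*For each $\varphi\in\mathcal N$, run Algorithm 1 with its parameters computed at $\kappa=0$ and with $\varphi(y^i)$ in place of $l(x^r,y^i)$ in (6). Among all outputs, return the one with the smallest $\hat g$. Its expected gap is at most $2\omega$ plus the right side of (7) evaluated at $\kappa=0$.*

For fixed $\Omega$ and $\delta$, sufficiently accurate weights thus give gap $\Delta^\circ+\delta$ in $O(d)$ iterations. The price is the factor $|\mathcal N|=\exp(O(\delta^{-q}\log(1/\delta)))$.

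In particular, every fixed accuracy is attainable in polynomial time when $\gamma\ge H$, although $g$ may be nonconvex. For example, take $l(x,y)=\gamma x^2/2-cxy$ with $y$ Bernoulli of mean $1/2+\varepsilon x$. Any $H>0$ is then valid, and $g$ is strictly concave when $c\varepsilon>\gamma/2$.

## 6 Hardness Analysis

Fix rational constants $\gamma,M,\kappa,H,R$. All instances in this section have $\mathcal X=B_R$ and $h_0=R$, and satisfy Assumptions 1–3 with $L_1$ independent of $d$. We call a gap *hard* for a class of instances if guaranteeing it in deterministic polynomial time implies P = NP, and guaranteeing it in expectation in randomized polynomial time implies NP = RP.

THEOREM 4 **(Optimality of the Threshold).** *For every $\delta\in(0,\Delta^*)$, the gap $\Delta^*-\delta$ is hard for each of the following classes.*

*(a) Known linear response. Here $y=x$, so $\varepsilon=1$. The loss and its gradient are computable in polynomial time. The loss is $\gamma$-convex in $x$ for every $y$, and $l$ and $\nabla_xl$ are Lipschitz in $y$ with constants $M$ and $\kappa$.*

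*(b) Accurate random forests. The input contains a polynomial-time computable loss, a dataset and a forest. Each tree splits on a number of coordinates bounded independently of $d$. The weights satisfy Assumption 4 with $\zeta\le d^{-c}$, for any prescribed constant $c>0$.*

Part (a) shows that neither knowing the distribution nor imposing the conditions pointwise in $y$ helps. In part (b) the conditions hold for $J$, as in Theorem 2, and the forest is given as input. Taking $c>1/2$ meets the accuracy requirement of Theorem 2 for all large $d$.

Hence, unless NP = RP, **$\Delta^*$ is exactly the infimum of the gaps that can be guaranteed in randomized polynomial time.**

THEOREM 5 **(Optimality for a Scalar Random Parameter).** *For every $\delta\in(0,\Delta^\circ)$, the gap $\Delta^\circ-\delta$ is hard for instances in which $y$ has a known density on $[-3MR-1,1]$ and Assumption 5(a) holds with $L_2=1$. If $\gamma\ge0$, the loss can be taken to be*

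$$l(x,y)=\tfrac\gamma2\|x\|^2+y.$$

Discretizing the known scalar law gives weights of any inverse-polynomial accuracy for these instances. Theorems 3 and 5 therefore match as well.

## 7 Conclusion and Future Directions

Strong convexity compensates for decision dependency at an exact rate. For $\gamma>0$ and $R\ge2M/\gamma$ there are three regimes:

- If $\gamma\le\kappa$, ignoring the response already gives the best efficient worst-case guarantee.
- If $\gamma\ge2\kappa+H$, the full gradient solves the problem.
- In between, the fraction $(\gamma-\kappa)/(\kappa+H)$ gives the best efficient worst-case guarantee.

These are worst-case statements, and we have not tested the method numerically. It remains open whether the exponential dependence on $1/\delta$ in Theorem 3 is necessary, and how bounds on higher derivatives of the response change the threshold.

## References

Anagnostides, I., R. Chauhan, I. Panageas, T. Sandholm, J. Yan. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.

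Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

Bertsimas, D., N. Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66(3).

Brieden, A. 2002. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28(2).

Farina, G., J. C. Perdomo. 2026a. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Farina, G., J. C. Perdomo. 2026b. Stabilizing performative feedback loops with minimal model deployments. arXiv:2609.14065.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Filmus, Y., J. Ward. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2).

Flaxman, A., A. Kalai, H. B. McMahan. 2005. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*.

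Hardt, M., N. Megiddo, C. Papadimitriou, M. Wootters. 2016. Strategic classification. *ITCS*.

Izzo, Z., L. Ying, J. Zou. 2021. How to learn when data reacts to your model: Performative gradient descent. *ICML*.

Jagadeesan, M., T. Zrnic, C. Mendler-Dünner. 2022. Regret minimization with performative feedback. *ICML*.

Liu, C., Z. Wan, H. Ye, J. C. S. Lui. 2026. Stochastic non-smooth non-convex optimization with decision-dependent distributions. arXiv:2605.06549.

Liu, W., X. Liu, M. Liu, Z.-H. Zhang, H. Qin. Tackling decision dependency in contextual stochastic optimization. Manuscript.

Mendler-Dünner, C., J. C. Perdomo, T. Zrnic, M. Hardt. 2020. Stochastic optimization for performative prediction. *NeurIPS*.

Miller, J., J. C. Perdomo, T. Zrnic. 2021. Outside the echo chamber: Optimizing the performative risk. *ICML*.

Mišić, V. V. 2020. Optimization of tree ensembles. *Operations Research*, 68(5).

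Perdomo, J. C., T. Zrnic, C. Mendler-Dünner, M. Hardt. 2020. Performative prediction. *ICML*.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

Shamir, O. 2017. An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. *Journal of Machine Learning Research*, 18.

Sun, H., X. Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

Sviridenko, M., J. Vondrák, J. Ward. 2017. Optimal approximation for submodular and supermodular optimization with bounded curvature. *Mathematics of Operations Research*, 42(4).

Zhang, Q., Z. Deng, Z. Chen, H. Hu, Y. Yang. 2022. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*.

# E-Companion

## EC.1 Proofs for Sections 4 and 5

### EC.1.1 Proof of Theorem 1

Let $\rho=\|u-x\|$. Integrating Assumption 2(c) along the segment from $x$ to $u$ gives

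$$|J(u,x')-J(x,x')-J(u,x'')+J(x,x'')|\le\kappa\rho\|x'-x''\|.$$

Thus $J(u,\cdot)-J(x,\cdot)$ is $\kappa\rho$-Lipschitz, and so $\|\nabla_2J(u,x)-b(x)\|\le\kappa\rho$.

Put $x_\alpha=x+\alpha(u-x)$. Assumptions 2(a), 3 and 2(b), in that order, give

$$\begin{aligned}
J(u,x)&\ge J(x,x)+\langle v(x),u-x\rangle+\tfrac12\gamma\rho^2,\\
J(u,x_\alpha)&\ge J(u,x)+\alpha\langle\nabla_2J(u,x),u-x\rangle-\tfrac12H\alpha^2\rho^2\\
&\ge J(u,x)+\alpha\langle b(x),u-x\rangle-\alpha\kappa\rho^2-\tfrac12H\alpha^2\rho^2,\\
J(u,u)&\ge J(u,x_\alpha)-(1-\alpha)M\rho .
\end{aligned}$$

Adding these inequalities proves (4).

Next, $2\langle x,u-x\rangle=\|u\|^2-\|x\|^2-\rho^2\le R^2-\rho^2$. To deduce (5), it therefore suffices to show that

$$Q(\alpha,\rho)+\tfrac12\lambda_\alpha(R^2-\rho^2)\le\Delta(\alpha)\qquad\text{for all }\rho\ge0.\tag{EC.1}$$

If $\lambda_\alpha=0$, then $\gamma_\alpha\ge M_\alpha/R\ge0$. Hence $Q(\alpha,\cdot)$ is nonincreasing on $[R,\infty)$, and (EC.1) follows.

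If $\lambda_\alpha>0$, the left side equals $M_\alpha(\rho-\rho^2/(2R))+\lambda_\alpha R^2/2$. This is maximized at $\rho=R$, where it equals $Q(\alpha,R)\le\Delta(\alpha)$. ∎

### EC.1.2 Proof of Lemma 1

(a) We have

$$Q(\alpha,\rho)+\tfrac12\gamma\rho^2=\int_0^{\alpha\rho}(\kappa\rho+Ht)\,dt+\int_{\alpha\rho}^{\rho}M\,dt .$$

Since $\kappa\rho+Ht$ increases in $t$, the minimum over $\alpha\in[0,1]$ is $\Phi(\rho)$. The function $Q(\alpha,\sqrt s)$ is continuous on $[0,1]\times[0,R^2]$, convex in $\alpha$ and concave in $s$. The minimax theorem allows us to exchange the minimum and maximum, which proves (a).

(b) If $\alpha<1$, then $Q(\alpha,\rho)>0$ for small $\rho>0$, so $\Delta(\alpha)>0$. Also $\Delta(1)=(2\kappa+H-\gamma)^+R^2/2$. The minimum defining $\Delta^*$ is attained, so (b) follows.

(c) The case $\gamma\ge2\kappa+H$ follows from (b). If $\gamma\le\kappa$, then $(0,M/\gamma)$ is a saddle point of $Q$. Indeed, at this point $\partial_\rho Q=0$ and $\partial_\alpha Q=\rho(\kappa\rho-M)\ge0$. The value there is $M^2/(2\gamma)$.

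Otherwise $0<\alpha^*<1$, and $\gamma_{\alpha^*}=(1-\alpha^*)(\kappa+\alpha^*H)>0$. Set

$$\rho^*=\frac{M}{\kappa+\alpha^*H}=\frac{M}{\gamma-\alpha^*\kappa}.$$

Since $\alpha^*\kappa\le\min\{\kappa,\gamma-\kappa\}\le\gamma/2$, we have $\rho^*\le2M/\gamma\le R$. Both partial derivatives of $Q$ vanish at $(\alpha^*,\rho^*)$. As $Q(\cdot,\rho^*)$ is convex and $Q(\alpha^*,\cdot)$ is concave, this is a saddle point. Therefore

$$\Delta^*=\tfrac12(1-\alpha^*)M\rho^*=\frac{M^2(2\kappa+H-\gamma)}{2(\gamma H+\kappa^2)},\tag{EC.2}$$

which equals (2). In all three cases $\gamma_{\alpha^*}\ge M_{\alpha^*}/R$, so $\lambda_{\alpha^*}=0$. ∎

### EC.1.3 Proof of Proposition 1

For $K>0$, let $\psi_K(s)=\int_0^s\min\{K,t^+\}\,dt$. For $\rho>0$ and $\kappa'=\min\{\kappa,M/\rho\}$, we have

$$\psi_M(\kappa'\rho)=\tfrac12\kappa'^2\rho^2,\qquad \psi_M((\kappa'+H)\rho)-\psi_M(\kappa'\rho)=H\Phi(\rho).$$

These give an identity that we will also use in the hardness proof:

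$$\frac12\Big(\gamma+\frac{\kappa'^2}{H}\Big)\rho^2-\frac1H\psi_M((\kappa'+H)\rho)=\frac12\gamma\rho^2-\Phi(\rho).\tag{EC.3}$$

Since $\lambda_{\alpha^*}=\lambda_0=0$, Theorem 1 gives $W(\alpha^*)\le\Delta^*$ and $W(0)\le M^2/(2\gamma)$.

For the lower bounds take $\mathcal X=[-R,R]$. Any function $J$ is realized by letting $y$ equal the decision and setting $l=J$. The choice $J(x,x')=\gamma x^2/2+Mx'$ has an attracting $0$-rest point at the origin, with gap $M^2/(2\gamma)$.

For general $\alpha$, take $\sigma\in(-1,1]$ and $\tau>0$, and set

$$J(x,x')=\sigma M(x'-\alpha x)+\frac12\Big(\gamma+\frac{\kappa^2}H\Big)x^2-\frac1H\psi_{(1+\sigma)M}(\kappa x+Hx'-\tau).$$

The derivative $\psi_K'$ is nondecreasing and $1$-Lipschitz, with values in $[0,K]$. Hence Assumptions 1–3 hold. Near the origin, $v(x)+\alpha b(x)=(\gamma+\kappa^2/H)x$. The origin is thus an attracting $\alpha$-rest point, and $g(0)=0$.

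Evaluate $g$ at the feasible point $(1+\sigma)\rho^*$ and let $\tau\downarrow0$. Using $\psi_{cK}(cs)=c^2\psi_K(s)$, the bound $\kappa\rho^*\le M$ and (EC.3), we obtain

$$W(\alpha)\ge(1+\sigma)^2\Delta^*-\sigma(1+\sigma)(1-\alpha)M\rho^*.$$

At $\sigma=0$ the right side equals $\Delta^*$. By (EC.2), its derivative there is $(\alpha-\alpha^*)M\rho^*$. It therefore exceeds $\Delta^*$ for some $\sigma$ whenever $\alpha\ne\alpha^*$. Taking $\alpha=\sigma=1$ gives $4\Delta^*$. ∎

### EC.1.4 Proof of Theorem 2

Let $J_h(x,x')=\mathbb E\,J(x,x'+hU)$, with $U$ uniform on the unit ball. Averaging preserves Assumptions 2 and 3 on a convex neighborhood of $\mathcal X$. Theorem 1 thus applies to $g_h(x)=J_h(x,x)$ and its damped gradient $F_\alpha^h$. Moreover,

$$|g_h(x)-g(x)|\le Mh,\qquad\|\nabla_1J_h(x,x)-v(x)\|\le\kappa h.$$

Fix $x\in\mathcal X$ and put $D(S)=[J(x,x+hS)-J(x,x-hS)]/(2h)$. For $S$ uniform on the sphere, the divergence theorem gives

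$$\nabla_2J_h(x,x)=d\,\mathbb E[D(S)S].$$

The function $D$ is odd and $M$-Lipschitz. For $d\ge2$, the Poincaré inequality on the sphere gives $\mathbb ED^2\le M^2/(d-1)\le2M^2/d$. For $d=1$, the bound $2M^2/d$ follows from $|D|\le M$.

By Assumption 4, the estimator (6) has the form $(dD(S)+e(S))S$ with $|e(S)|\le d\zeta/h$. For any unit vector $u$ we have $\mathbb E|\langle S,u\rangle|\le d^{-1/2}$, so $\|\mathbb E[e(S)S]\|\le\zeta\sqrt d/h$. It follows that

$$\mathbb E\big[\|\hat F^r\|^2\mid x^r\big]\le V^2,\qquad \big\|\mathbb E[\hat F^r\mid x^r]-F^h_\alpha(x^r)\big\|\le\frac\zeta R+\kappa h+\frac{\alpha\zeta\sqrt d}h.\tag{EC.4}$$

Projection is nonexpansive, so

$$2\eta\langle\hat F^r,x^r-x^*\rangle\le\|x^r-x^*\|^2-\|x^{r+1}-x^*\|^2+\eta^2\|\hat F^r\|^2.$$

Summing over $r$ and taking expectations gives

$$\frac1k\sum_{r<k}\mathbb E\langle\hat F^r,x^r-x^*\rangle\le\frac{2R^2}{\eta k}+\frac{\eta V^2}2=\frac{2RV}{\sqrt k}.\tag{EC.5}$$

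Inequality (5), applied to $g_h$, yields

$$g(x^r)-g^*\le\Delta(\alpha)+2Mh+\langle F_\alpha^h(x^r),x^r-x^*\rangle .$$

Average this over $r$, and apply (EC.4), (EC.5) and $\|x^r-x^*\|\le2R$. Finally, $|\hat g-g|\le\zeta$ implies $g(\hat x)\le\min_{r<k}g(x^r)+2\zeta$. Together these give (7). ∎

### EC.1.5 Proof of Theorem 3

Let $\mathcal G\subseteq\Omega$ be a finite $\omega/(3L_2)$-net. Let $\mathcal N$ consist of all functions

$$\varphi(y)=\min_{a\in\mathcal G}\{c_a+L_2\|y-a\|\},\qquad c_a\in\tfrac\omega3\mathbb Z,\quad |c_a|\le L_2\operatorname{diam}\Omega+\tfrac\omega3.$$

Each is $L_2$-Lipschitz. For fixed $\Omega$ and $L_2$ we can take $|\mathcal G|=O(\omega^{-q})$, so that $\log|\mathcal N|=O(\omega^{-q}\log(1/\omega))$.

Fix $y_0\in\Omega$ and put $\varphi^*(y)=l(x^*,y)-l(x^*,y_0)$. Choosing each $c_a$ by rounding $\varphi^*(a)$ upward gives a member $\varphi\in\mathcal N$ with $\varphi^*\le\varphi\le\varphi^*+\omega$. We analyze the run that uses this $\varphi$.

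Let $\mu^h(x)=\mathbb E\,\mu_\varphi(x+hU)$, with $U$ uniform on the unit ball. For $x\in\mathcal X$ and $\rho=\|x^*-x\|$,

$$\begin{aligned}
g^*-J(x^*,x)&=\mu_{\varphi^*}(x^*)-\mu_{\varphi^*}(x)\\
&\ge\mu^h(x^*)-\mu^h(x)-2\omega-2Mh\\
&\ge\alpha\langle\nabla\mu^h(x),x^*-x\rangle-\tfrac12\alpha^2H\rho^2-(1-\alpha)M\rho-2\omega-2Mh.
\end{aligned}$$

The last step uses $(-H)$-convexity from $x$ to $x+\alpha(x^*-x)$, and the Lipschitz bound on the rest of the segment.

Add the inequality $J(x^*,x)\ge g(x)+\langle v(x),x^*-x\rangle+\gamma\rho^2/2$, and apply (EC.1) with $\kappa=0$. This gives

$$g(x)-g^*\le\Delta(\alpha)+2\omega+2Mh+\langle v(x)+\alpha\nabla\mu^h(x)+\lambda_\alpha x,\ x-x^*\rangle,$$

where $\Delta(\alpha)$ and $\lambda_\alpha$ are computed at $\kappa=0$.

By Assumption 5, the proof of (EC.4) applies to this direction with $\mu_\varphi$ in place of $J(x,\cdot)$. The term $\kappa h$ is absent because $v$ has not been smoothed. Inequality (EC.5) is unchanged. The final output minimizes $\hat g$ over the iterates of all runs, so selection again costs at most $2\zeta$. ∎

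## EC.2 Proofs for Section 6

We use the following standard consequence of the PCP theorem and parallel repetition (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).

LEMMA EC.1 **(Label Cover).** *For every $\nu>0$ there are finite alphabets $\Sigma,\Sigma'$ for which the following is NP-hard. The input is a biregular bipartite graph with sides $\mathcal U,\mathcal W$ and a map $\pi_{uw}:\Sigma\to\Sigma'$ for each edge. A labeling satisfies the edge $uw$ if $\pi_{uw}$ sends the label of $u$ to the label of $w$. One must distinguish between:*

- *YES: some labeling satisfies every edge;*
- *NO: every labeling satisfies at most a fraction $\nu$ of the edges.*

### EC.2.1 From Label Cover to Local Linear Tests

Below, $\mathbb E_j$ denotes the uniform average over $j\in\{1,\dots,m\}$.

LEMMA EC.2. *Fix $\theta\in(0,1)$. For a suitable $\nu$, a Label Cover instance can be transformed in polynomial time into rational matrices $A_1,\dots,A_m\in\mathbb R^{p\times d}$ and sets $C_j\subset\mathbb R^p$ of rational unit vectors. The numbers $p$ and $|C_j|$ are bounded in terms of $\theta$, each $A_jx$ depends on at most $p$ coordinates of $x$, and*

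$$\mathbb E_j\|A_jx\|^2=\|x\|^2\quad\text{for all }x.\tag{EC.6}$$

*Let $P_j=\operatorname{conv}(C_j\cup\{0\})$ and $\chi_j(s)=\max_{c\in P_j}\langle c,s\rangle$. Then:*

- *in the YES case, some unit vector $\bar x$ has $A_j\bar x\in C_j$ for every $j$;*
- *in the NO case, $\mathbb E_j\chi_j(A_jx)\le\theta\|x\|$ for every $x$.*

*Proof.* Choose $\tau\le\theta/4$ with $1/\tau$ a positive integer. Set $T=\tau^{-4}$ and $\nu=\tau^{12}$. By taking $|\mathcal U|$ disjoint copies of the instance, we may assume that $n=|\mathcal U|$ is a perfect square. Let $d=n|\Sigma|$, and write $x=(x_u)_{u\in\mathcal U}$ with $x_u\in\mathbb R^\Sigma$.

An index $j$ consists of a vertex $w\in\mathcal W$ and an ordered list $u_1,\dots,u_T$ of its neighbors, with repetition allowed. There are polynomially many indices. With $e_a$ the coordinate vectors of $\mathbb R^\Sigma$, define

$$A_jx=\sqrt{n/T}\,(x_{u_1},\dots,x_{u_T}),$$

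$$C_j=\big\{T^{-1/2}(e_{a_1},\dots,e_{a_T}):\ \pi_{u_1w}(a_1)=\dots=\pi_{u_Tw}(a_T)\big\}.$$

For uniform $j$, biregularity makes each $u_i$ uniform on $\mathcal U$, which proves (EC.6). If a labeling with left labels $a(u)$ satisfies every edge, take $\bar x_u=e_{a(u)}/\sqrt n$. This proves the YES case.

For the NO case, assume by homogeneity that $\|x\|=1$. Put $\xi=\sqrt n\,x$, so that $\mathbb E_u\|\xi_u\|^2=1$. Define lists

$$\Lambda_u=\begin{cases}\{a:\xi_{u,a}>\tau\}&\text{if }\|\xi_u\|\le1/\tau,\\ \varnothing&\text{otherwise.}\end{cases}$$

Then $|\Lambda_u|\le\tau^{-4}$, and for all $u$ and $a$,

$$\xi_{u,a}\le\tau+\tau\|\xi_u\|^2+\tau^{-1}\mathbb I\{a\in\Lambda_u\}.$$

Let $Z_j$ be the largest number of positions $i$ whose projected lists $\pi_{u_iw}(\Lambda_{u_i})$ contain a common label. For $c\in C_j$ we have $\langle c,A_jx\rangle=T^{-1}\sum_i\xi_{u_i,a_i}$. Therefore

$$\mathbb E_j\chi_j(A_jx)\le2\tau+\frac{\mathbb E_jZ_j}{\tau T}.\tag{EC.7}$$

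Let $p_0$ be the probability that two independent uniform neighbors of a uniform $w$ have intersecting projected lists. Consider the following random labeling. Each $u$ takes a uniform element of $\Lambda_u$. Independently, each $w$ picks a uniform neighbor and projects a fresh uniform element of that neighbor's list. Arbitrary labels are used when a list is empty.

This labeling satisfies an expected fraction at least $p_0\tau^8$ of the edges. Hence $p_0\le\nu\tau^{-8}=\tau^4$.

Finally, $Z_j^2$ is at most $T$ plus the number of ordered pairs of distinct positions whose projected lists intersect. Thus

$$\mathbb E_jZ_j^2\le T+T^2p_0\le2T^2\tau^4.$$

By Cauchy–Schwarz, the right side of (EC.7) is at most $(2+\sqrt2)\tau\le\theta$. ∎

### EC.2.2 Proof of Theorem 4

**Step 1: Construction.** For $K>0$, let

$$\Psi_j^K(s)=\max_{c\in KP_j}\big\{\langle c,s\rangle-\tfrac12\|c\|^2\big\}.$$

This function is convex, and its gradient is the projection onto $KP_j$. The gradient is therefore $1$-Lipschitz and has norm at most $\min\{K,\|s\|\}$. Directly from the definition,

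$$0\le\Psi_j^K(s)\le K\chi_j(s),\qquad \Psi_j^K(tc)=\psi_K(t)\quad(c\in C_j,\ t\ge0).\tag{EC.8}$$

For rational data, the value and gradient can be computed exactly in polynomial time by solving a convex quadratic program of bounded size.

By Lemma 1(a) and continuity, there is a rational $\rho\in(0,R]$ with $\Phi(\rho)-\gamma\rho^2/2\ge\Delta^*-\delta/4$. Set $\kappa'=\min\{\kappa,M/\rho\}$ and $\beta=\gamma+\kappa'^2/H$. Define

$$J_j(s,s')=\frac{\beta^+}2\|s\|^2-\beta^-\Psi_j^\rho(s)-\frac1H\Psi_j^M(\kappa's+Hs'),$$

$$J(x,x')=\mathbb E_j\,J_j(A_jx,A_jx').\tag{EC.9}$$

Let $\mathcal X^+$ be the open ball of radius $3R$.

**Step 2: The assumptions.** The first two terms of $J_j$ form a $\beta$-convex function of $s$. The third is $(-\kappa'^2/H)$-convex in $s$. Hence $J_j$ is $\gamma$-convex in $s$.

The gradient $\nabla_2J_j=-\Pi_{MP_j}(\kappa's+Hs')$ has norm at most $M$ and is $H$-Lipschitz in $s'$. The gradient $\nabla_1J_j$ is $\kappa'$-Lipschitz in $s'$ and has norm at most $|\beta|\|s\|+\kappa'M/H$.

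Identity (EC.6) transfers the convexity constants to $J$. Together with Cauchy–Schwarz, it also gives

$$\|\mathbb E_jA_j^\top s_j\|\le(\mathbb E_j\|s_j\|^2)^{1/2}$$

for any vectors $s_j$, which transfers the gradient bounds. Assumptions 1–3 follow, with $L_1=3R|\beta|+\kappa M/H$.

**Step 3: The gap.** In the YES case, (EC.8) and (EC.3) give

$$g(\rho\bar x)=\frac\beta2\rho^2-\frac1H\psi_M((\kappa'+H)\rho)=\frac\gamma2\rho^2-\Phi(\rho)\le-\Delta^*+\frac\delta4 .$$

In the NO case, for every $x\in B_R$,

$$g(x)\ge-\Big(\beta^-\rho+\frac{M(\kappa'+H)}H\Big)\mathbb E_j\chi_j(A_jx)\ge-\Big(\beta^-\rho+\frac{M(\kappa'+H)}H\Big)\theta R .$$

Choose the constant $\theta$ so that the last expression is at least $-\delta/4$.

Given an optimization algorithm, evaluate $g$ at its output and accept if the value is below $-\delta/4$. A NO instance is never accepted. A YES instance is accepted whenever the output has gap below $\Delta^*-\delta/2$.

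A deterministic guarantee of $\Delta^*-\delta$ therefore decides Label Cover. If the guarantee holds in expectation, Markov's inequality for the nonnegative gap gives acceptance probability at least $\delta/(2\Delta^*)$. Repetition then implies NP = RP.

**Step 4: Realization (a).** Let $y$ equal the decision, and put $l(x,y)=J(x,y)$. Step 2 supplies all the pointwise conditions.

**Step 5: Realization (b).** Covariates are nonzero vectors $z\in\{0,1\}^m$. Given a decision $x'$ and covariate $z$, draw $j$ uniformly from $\{j:z_j=1\}$ and set $y=(j,A_jx')$. Define

$$l(x,(j,s'))=J_j(A_jx,s').$$

At the covariate $z=\mathbf 1$, the decoupled objective is exactly (EC.9).

Let $I_j$ be the set of at most $p$ coordinates read by $A_j$, and fix a rational mesh $\omega\in(0,R]$. For each $j$, consider every vector $a$ supported on $I_j$ with coordinates in $\omega\mathbb Z\cap[-3R,3R]$. Include the observation

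$$(x^i,z^i,y^i)=\big(a,\ e_j,\ (j,A_ja)\big).$$

Each recorded $y^i$ is a draw from the stated conditional law at $(x^i,z^i)$.

Tree $j$ first splits on $z_j$. On the branch $z_j=1$, it splits the coordinates in $I_j$ along the grid, so that each leaf on this branch contains exactly one observation. For $x'\in B_{2R}$, the query $(x',\mathbf 1)$ reaches the observation obtained by rounding those coordinates down.

Writing $\lfloor x'\rfloor_\omega$ for coordinatewise rounding, the forest weights therefore give

$$\hat J(x,x')=J(x,\lfloor x'\rfloor_\omega),\qquad\hat G_N(x)=\nabla_1J(x,\lfloor x\rfloor_\omega).$$

Assumption 4 holds with $\zeta=\max\{M,\kappa R\}\,\omega\sqrt d$. An inverse-polynomial $\omega$ makes this at most $d^{-c}$. The dataset has at most $m(6R/\omega+1)^p$ observations. Since $p$ is constant, both the dataset and the forest have polynomial size. ∎

### EC.2.3 Proof of Theorem 5

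Apply Steps 1–3 of the preceding proof with $\kappa=0$. Then $J(x,x')=l_0(x)-\Xi(x')$, where

$$l_0(x)=\frac{\gamma^+}2\|x\|^2-\gamma^-\,\mathbb E_j\Psi_j^\rho(A_jx),\qquad \Xi(x')=\frac1H\mathbb E_j\Psi_j^M(HA_jx').$$

The function $\Xi$ is nonnegative, vanishes at the origin, is $M$-Lipschitz and has an $H$-Lipschitz gradient. In particular, $0\le\Xi\le3MR$ on $\mathcal X^+$.

Under decision $x'$, let $B$ be Bernoulli with mean $\Xi(x')/(3MR)$, and let $U$ be independent and uniform on $[-1,1]$. Set

$$y=U-3MR\,B,\qquad l(x,y)=l_0(x)+y.$$

The law of $y$ has an explicit density on $[-3MR-1,1]$, and the decoupled objective is $J$.

For any $1$-Lipschitz $\varphi$,

$$\mu_\varphi(x')=\mathbb E\varphi(U)+c_\varphi\,\Xi(x'),\qquad c_\varphi=\frac{\mathbb E[\varphi(U-3MR)-\varphi(U)]}{3MR}\in[-1,1].$$

Hence Assumption 5(a) holds. Step 3 shows that the gap $\Delta^\circ-\delta$ is hard. When $\gamma\ge0$, we have $l_0(x)=\gamma\|x\|^2/2$, as claimed. ∎
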